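# Activation Patterns of ReLU Networks in Late Training: Torus Rotations, Persistent Loss Oscillations, and Attracting Saddles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The activation patterns of a ReLU network can keep switching long after gradient descent (GD) has fitted the data. We determine the law of this switching for two-layer networks with fixed output weights and logistic loss. The results hold for every width, every constant step size, almost every dataset, and every trajectory whose normalized margin is eventually bounded below by a positive constant. A neuron whose limiting hyperplane contains $k$ training points runs a $k$-dimensional sigma–delta modulator. Its gates follow a finite extension of a torus rotation whose angles are the fractional gates in the max-margin KKT conditions. They never become periodic, yet only $O(N^k)$ gate sequences of length $N$ recur. For weakly correlated points, the gates are a coding of the rotation itself and the exponent $k$ is exact. The switching also affects optimization. At any step size, the loss can increase on nearly half of all iterations forever. Moreover, on an open set of datasets and initializations, the switching makes GD converge to a saddle at which the margin can be improved to first order.

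## 1 INTRODUCTION

The theory of large-step GD for classification has two phases. The loss first oscillates at the edge of stability, and then a stable phase begins in which it decreases monotonically (Wu et al., 2024; Cai et al., 2024). For linear models, the parameters in the second phase are known up to a vanishing error (Soudry et al., 2018). These results require a smooth predictor.

Nguyen, Yadav, Mody and Schmidt (2026) obtained equally exact asymptotics for a ReLU network with three parameters and three data points. Their limit lies on a ReLU kink, so one gate continues to switch. They saw the same effect in a 16-neuron network on MNIST, where late activation patterns recur but have no period up to 75. Their experiment leaves the infinite-time behavior undecided, which raises the following question:

> *What law governs the activation patterns of a general two-layer ReLU network in late training, and does it influence which classifier GD finds?*

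We answer both parts for networks with fixed output weights. Our contributions are as follows.

- **The law of the gates.** For almost every dataset, each gate of a surviving neuron either freezes or switches with an irrational frequency given by the KKT conditions. The switching has bounded discrepancy and polynomial complexity, and it follows a finite extension of a torus rotation (Theorem 4.2). We assume neither linear separability nor near-orthogonality.
- **Exact statistics.** Suppose the points on a neuron's hyperplane are weakly correlated. Then the frequency of every finite gate sequence is a volume determined by the KKT point alone. When all surviving neurons satisfy this condition, the limit locally maximizes the margin of their subnetwork, with no exceptional initializations (Theorem 4.3).
- **No stable phase.** Even on linearly separable data and with arbitrarily small steps, the loss can increase on almost half of all iterations while tending to zero (Theorem 5.4).
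- **Attracting saddles.** Without weak correlation, switching can stabilize a KKT point that has a first-order direction of margin increase. This happens on an open set of datasets, for every step size, from an open set of initializations (Theorem 5.5).

## 2 RELATED WORK

**Neural implicit bias.** Lyu and Li (2020) and Ji and Telgarsky (2020) treat gradient flow on homogeneous networks. Schechtman and Schreuder (2025) prove that limit directions of discrete GD on nonsmooth homogeneous networks are KKT directions. Their theorem is our starting point. It describes the parameters at scale $\log t$, whereas the gates are decided at scale $1/t$. Our potential function and our computation of the time scale adapt those of Wu et al. (2023) and Nguyen et al. (2026).

**Subgradient oscillations and saddles.** We use the limiting-flow method of Davis et al. (2020). Bolte et al. (2020) show that subgradient oscillations compensate on average and are perpendicular to the singular set. Smooth GD avoids strict saddles almost surely (Lee et al., 2016), while Li (2026) constructs semialgebraic functions with attracting nonminimizers. Vardi et al. (2022) and Wang and Ma (2023) give structured datasets on which gradient flow does not locally maximize the margin. In our example the data range over an open set, no neuron vanishes, and the attraction comes from discrete switching.

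**Quantization and piecewise translations.** The map we obtain belongs to the family of sigma–delta modulation (Gray, 1987; Güntürk and Thao, 2005), error diffusion (Adler et al., 2005), and herding (Welling and Chen, 2010). Torus factors, invariant tiles and low complexity are ideas from that literature. Our proof of Theorem 4.2(c) is close to the finite-type argument of Volk (2017). Here the map must be derived from GD, it carries errors that need not be summable, and some of its coordinates can have positive feedback.

## 3 PROBLEM SETUP

**Notation.** We write $[z]_+=\max\{z,0\}$ and $\mathbb T^k=\mathbb R^k/\mathbb Z^k$. Indicators of vectors are taken coordinatewise.

**Setup.** Fix labels $y_i\in\{\pm1\}$, inputs $x_1,\dots,x_n\in\mathbb R^d$ and nonzero output weights $a_1,\dots,a_m$. For $\theta=(w_1,\dots,w_m)$, the margins and the loss are
$$q_i(\theta)=y_i\sum_j a_j[\langle w_j,x_i\rangle]_+,\qquad \mathcal L(\theta)=\sum_i\log\big(1+e^{-q_i(\theta)}\big).$$
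An array $s\in[0,1]^{m\times n}$ is *admissible* at $\theta$ if $s_{ji}=\mathbf 1\{\langle w_j,x_i\rangle>0\}$ whenever $\langle w_j,x_i\rangle\ne0$. The signed features $\xi_i(s)=(a_jy_is_{ji}x_i)_{j\le m}$ then satisfy $q_i(\theta)=\langle\theta,\xi_i(s)\rangle$.

Define the gates $\sigma_{ji}(t)=\mathbf 1\{\langle w_j(t),x_i\rangle>0\}$ and the residuals $r_i(t)=1/(1+e^{q_i(\theta_t)})$. GD with step size $\eta>0$ is
$$\theta_{t+1}=\theta_t+\eta\sum_i r_i(t)\,\xi_i(\sigma(t)).$$
A trajectory is *separating* if $\liminf_t\min_i q_i(\theta_t)/\|\theta_t\|>0$.

**Definition 3.1 (KKT points and kinks).** Let $\min_iq_i(\hat\theta)=1$ and $S=\{i:q_i(\hat\theta)=1\}$. We call $\hat\theta$ a *KKT point* if
$$\hat\theta=\sum_{i}\lambda_i\xi_i(s)$$
for some $\lambda\ge0$ supported on $S$ and some $s$ admissible at $\hat\theta$. Put $\Lambda=\|\hat\theta\|^2=\sum_i\lambda_i$. Neuron $j$ is *live* if $\hat w_j\ne0$. The *kinks* of a live neuron are $K_j=\{i:\langle\hat w_j,x_i\rangle=0\}$. A kink is *attracting* if $a_jy_i<0$ and *repelling* otherwise.

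**Definition 3.2 (Modulator).** For a live neuron $j$ with $k=|K_j|\ge1$, and for $i,l\in K_j$, set
$$G_{il}=|a_j|\lambda_i\lambda_l\langle x_i,x_l\rangle,\qquad J_l=-y_l\operatorname{sign}a_j,\qquad s_l=s_{jl},\qquad z_l=\lambda_l\langle w_j,x_l\rangle .$$
Let $J=\operatorname{diag}(J_l)$ and $A=GJ$. The *modulator* of the neuron is the pair $(A,s)$, with the map
$$Tu=u+s-\mathbf 1\{Au>0\},\qquad u\in\mathbb R^k .$$
The *itinerary* of $u$ is the sequence $\mathbf 1\{AT^hu>0\}$, $h\ge0$.

Although $T$ has $2^k$ branches, they all agree modulo $\mathbb Z^k$ with the rotation by $s$.

Let $\mathcal V$ be the subspace of parameters whose kink preactivations and non-live neurons vanish. Let $\bar\xi_i$ be the projection of $\xi_i(s)$ onto $\mathcal V$. It is the same for all $s$ admissible at $\hat\theta$.

**Definition 3.3 (Regularity).** A dataset is *regular* if each of its KKT points satisfies the following conditions.

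- **(R1)** Every set of at most $d$ inputs is linearly independent, every kink lies in $S$, and the vectors $\bar\xi_i$, $i\in S$, are linearly independent.
- **(R2)** We have $\lambda_i>0$ on $S$ and $0<s_{ji}<1$ at every kink.
- **(R3)** If $I,K\subset S$ are disjoint, $I\neq\emptyset$ and $|K|<d$, then $\sum_{i\in I}\lambda_iy_ix_i\notin\operatorname{span}\{x_i:i\in K\}$.
- **(R4)** For each modulator, $1,s_1,\dots,s_k$ are rationally independent, and no coordinate of $A(hs-p)$ vanishes for $h\in\mathbb Z\setminus\{0\}$, $p\in\mathbb Z^k$.

Under (R1) and (R2), we have $|K_j|<d$, each $G$ is positive definite, and $\lambda$ and the kink gates are unique.

**Lemma 3.4 (Genericity).** *Every dataset has finitely many KKT points. For any labels and output weights, Lebesgue-almost every $(x_1,\dots,x_n)$ is regular.*

## 4 THE LAW OF THE GATES

In this section the dataset is regular, $\eta>0$ is arbitrary, and the trajectory is separating.

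### 4.1 Reduction to the Modulator

**Proposition 4.1.** *There is a KKT point $\hat\theta$ with the following properties.*

*(a) We have $\theta_t/\log t\to\hat\theta$ and $\eta t\,r_i(t)\to\lambda_i$. For every live neuron, $w_j(t)-\hat w_j\log t$ converges.*

*(b) For every live neuron with kinks, the sequence $u_t=tA^{-1}z(t)$ is bounded and satisfies*
$$u_{t+1}=Tu_t+o(1).\tag{1}$$

By (a), the gates of a live neuron freeze outside its kinks. Fix a live neuron with $k\ge1$ kinks. Write $\sigma_t=\mathbf 1\{Au_t>0\}$ for its kink gates and $\varphi_t=u_t\bmod\mathbb Z^k$ for its *phase*. Let $p(N)$ count the words $(\sigma_t,\dots,\sigma_{t+N-1})$ that occur for infinitely many $t$.

### 4.2 Quasi-Periodicity

**Theorem 4.2 (Law of the gates).** *There is a constant $C$ such that the following hold.*

*(a) For every $N$ and all sufficiently large $t$,*
$$\Big\|\sum_{h<N}\sigma_{t+h}-Ns\Big\|\le C .$$
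*Gate $l$ is open with frequency $s_l$ and is not eventually periodic.*

*(b) We have $p(N)\le CN^k$ for all $N\ge1$.*

*(c) The phases satisfy $\varphi_{t+1}-\varphi_t\to s$ and are equidistributed in $\mathbb T^k$. There are an integer $\nu\ge1$ and a finite union of parallelepipeds $\Omega$ such that, up to null sets, $\Omega$ covers $\mathbb T^k$ exactly $\nu$ times and $T$ is a bijection of $\Omega$. For every $N$ and all $t$ outside a set of density zero, $u_t\in\Omega$ and $(\sigma_t,\dots,\sigma_{t+N-1})$ is the beginning of the itinerary of $u_t$.*

Multiplying the bounds in (b) shows that the joint pattern of all live neurons has zero entropy. Recurrence without a period, as seen on MNIST by Nguyen et al. (2026), is therefore the generic form of switching in our model. Their three-point model is resonant: their asymptotics give $b_{t+1}-b_t=\frac6t\big(\frac13-\mathbf 1\{b_t>0\}+o(1)\big)$ for the hidden bias, which is a modulator with $s=1/3$.

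**Theorem 4.3 (Weakly correlated kinks).** *Suppose that*
$$\sum_{l\ne i}|G_{il}|<G_{ii}/3\qquad\text{for all }i\in K_j.\tag{2}$$

*(a) All kinks of the neuron are attracting. If (2) holds for every live neuron, then $\hat\theta$ is a strict local minimizer of $\|\theta\|$ subject to $\min_iq_i\ge1$, with the non-live neurons held at zero.*

*(b) We have $\nu=1$, and $\Omega$ depends only on $(A,s)$ up to null sets. The frequency of each word equals the volume of the set of points in $\Omega$ whose itinerary begins with it.*

*(c) We have $p(N)=\Theta(N^k)$.*

Condition (2) is automatic for $k=1$, and hence for planar inputs. In that case $\Omega=(s-1,s]$, and the words of positive frequency are the Sturmian words of slope $s$.

## 5 CONSEQUENCES FOR STABILITY AND IMPLICIT BIAS

### 5.1 Which Modulators Occur

**Definition 5.1 (Trapping).** A square matrix $M$ and a vector $s$ form a *trapping* pair if there are $Z^\circ$, $\delta>0$ and $R$ such that every sequence with
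$$\|Z_0-Z^\circ\|\le\delta,\qquad \big\|Z_{t+1}-Z_t-M(s-\mathbf 1\{Z_t>0\})\big\|\le\delta$$
satisfies $\|Z_t\|\le R$ for all $t$.

This property is open in $(M,s)$ and is preserved when the rows of $M$ are multiplied by positive numbers.

**Proposition 5.2 (Basins).** *Let $\hat\theta$ be a KKT point satisfying (R1) and (R2), with all neurons live and all modulators trapping. For every $\eta>0$, a nonempty open set of initializations gives $\theta_t=\hat\theta\log t+O(1)$. A modulator with only attracting kinks is trapping.*

**Proposition 5.3 (Every modulator occurs).** *Let $G\in\mathbb R^{k\times k}$ be positive definite, $J$ a diagonal sign matrix, and $s\in(0,1)^k$. There is a dataset of $k+3$ linearly independent points in $\mathbb R^{k+3}$ on which the network with $a=(1,-1,1)$ has a KKT point such that:*

- *(R1) and (R2) hold, and all neurons are live;*
- *neuron 1 has modulator $(GJ,s)$, and the other neurons have no kinks.*

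*The value $\Lambda$ can be made arbitrarily small. Under small perturbations of the inputs, the KKT point persists with the same signs, and it and its modulator vary continuously.*

### 5.2 Persistent Oscillations and Attracting Saddles

**Theorem 5.4 (No stable phase).** *For each $\varepsilon>0$, there is a positive-measure set of linearly separable four-point datasets with the following property for the network with $a=(1,-1,1)$. For every $\eta>0$ and a nonempty open set of initializations, $\mathcal L(\theta_t)\to0$, while $\mathcal L(\theta_{t+1})>\mathcal L(\theta_t)$ on a set of times of lower density at least $\frac12-\varepsilon$.*

Theorem 4.3(a) suggests that GD always escapes repelling kinks. The next theorem shows that it does not.

**Theorem 5.5 (Attracting saddles).** *There is a nonempty open set of datasets on each of which the network with $a=(1,-1,1)$ has a KKT point $\hat\theta$ with the following properties.*

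*(a) All neurons are live, and (R1) and (R2) hold.*

*(b) The normalized margin has a strictly positive directional derivative at $\hat\theta$.*

*(c) For every $\eta>0$, a nonempty open set of initializations gives $\theta_t=\hat\theta\log t+O(1)$.*

*Sketch.* Each opening of a repelling gate raises its own preactivation, so stability requires the gate to open less often when its mean preactivation is higher. We build this response from attracting kinks. One kink acts as a clock, and four groups of kinks delay its ticks. A fifth group overreacts to the repelling gate, so that one early opening suppresses two later ones. A higher preactivation then gives one opening per tick, and a lower one gives two.

## 6 CONCLUSION

For almost every dataset, the late activation patterns of the live neurons are governed by rotations whose angles can be read from the KKT conditions. The oscillation has amplitude $O(1/t)$, but it can prevent monotone descent forever and hold GD at a saddle of the margin.

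**Limitations and future work.** We assume a separating trajectory and do not describe the gates of non-live neurons. Hidden biases can be included through a constant input coordinate, but regularity is then an assumption, since Lemma 3.4 perturbs all coordinates. We do not know whether $\nu>1$ occurs. The saddle construction uses many kinks, and we give no lower bound on the size of its basin. Trained output layers and deeper networks remain open.

---

# Supplementary Materials

**Frequently used facts.** We use the following case of the results of Schechtman and Schreuder (2025).

**Fact.** *Along a separating trajectory with any constant step size, $\|\theta_t\|\to\infty$, and every limit point of $\theta_t/\|\theta_t\|$ is a positive multiple of a KKT point.*

For a live neuron, put $\psi(z)=-\sum_lJ_l([z_l]_+-s_lz_l)$. If the nonzero preactivations of $\hat\theta$ keep their signs at $\theta$, the KKT equation gives
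$$\sum_i\lambda_iq_i(\theta)=\langle\hat\theta,\theta\rangle+\sum_{j\text{ live}}|a_j|\psi_j(z_j)+\sum_{j\text{ not live}}\sum_i\lambda_iy_ia_j[\langle w_j,x_i\rangle]_+ .\tag{3}$$

## A PROOFS FOR THE PROBLEM SETUP

**Proof of Lemma 3.4.** The *type* of a KKT point with multiplier $\lambda$ consists of its preactivation signs, its live neurons and $S'=\operatorname{supp}\lambda$. There are finitely many types, so we fix one.

*Step 1 (finiteness and support).* For $i\in S'$, consider the linear equations
$$y_i\sum_{j\text{ active on }i}a_j\langle w_j,x_i\rangle=1,\qquad \langle w_j,x_i\rangle=0\ \text{ whenever the type prescribes a zero.}$$
The point $\hat\theta$ solves them and lies in the span of their normals. It is therefore their minimum-norm solution, which is determined by the type and $(x_i)_{i\in S'}$. This proves finiteness.

For $i\notin S'$, almost every $x_i$ avoids the hyperplanes of the live neurons and the level set $q_i(\hat\theta)=1$. By Fubini's theorem, for almost every dataset $S'=S$ and all kinks lie in $S$. General position also holds almost everywhere.

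*Step 2 (independence).* Let $E\subset\mathbb R^S$ be the image of $\mathcal V$ under $\theta\mapsto(\langle\theta,\bar\xi_i\rangle)_{i\in S}$. Replacing $x_i$ by $c_ix_i$ with $c_i>0$ leaves $\mathcal V$ unchanged. The rescaled dataset can have a KKT point of this type only if $(1/c_i)_{i\in S}\in E$. If the $\bar\xi_i$ are dependent, then $E$ is a proper subspace, and such $c$ form a null set. Polar coordinates now give (R1) almost everywhere.

*Step 3 (absorbing the multipliers).* Put $\tilde x_i=\lambda_ix_i$ for $i\in S$. A live neuron is active on a nonempty set $I_j\subset S$, since $\|\hat w_j\|^2=a_j\sum_i\lambda_iy_i[\langle\hat w_j,x_i\rangle]_+$. With $v_j=\sum_{i\in I_j}y_i\tilde x_i$, we have
$$\hat w_j=a_j\Big(v_j+\sum_{l\in K_j}y_ls_{jl}\tilde x_l\Big),\qquad \hat w_j\perp\tilde x_l\quad(l\in K_j).\tag{4}$$
Thus $\hat w_j/a_j$ is an orthogonal projection of $v_j$, and $\hat\theta$ is a rational function of $\tilde x$. So is
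$$x_i=\tilde x_i\Big/\Big(y_i\sum_{j:\,i\in I_j}a_j\langle\hat w_j,\tilde x_i\rangle\Big),\qquad i\in S .$$
A smooth map between spaces of equal dimension sends null sets to null sets. It therefore suffices to verify the remaining conditions for almost every $\tilde x$.

A failure of (R3) confines one $\tilde x_i$, $i\in I$, to a proper affine subspace. For (R4), fix $(\tilde x_l)_{l\in K_j}$, which fixes the invertible matrix $A$. By (4), $s$ is a surjective affine function of any one $\tilde x_i$ with $i\in I_j$. Condition (R4) excludes only countably many hyperplanes of values of $s$. Finally, irrational gates lie in $(0,1)$, which completes (R2). ∎

## B PROOFS FOR THE REDUCTION

**Lemma B.1 (Chain rule in the limit).** *Let $z^N:[0,1]\to\mathbb R$ be uniformly Lipschitz. Let $g^N$ be measurable with values in $\{0,1\}$, with $g^N=\mathbf 1\{z^N>0\}$ wherever $|z^N|>\varepsilon_N$, where $\varepsilon_N\to0$. Along a subsequence:*

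- *$z^N$ converges pointwise to a function $z$ with values in $[-\infty,\infty]$;*
- *$z^N-z^N(0)$ converges uniformly to a Lipschitz function $\zeta$;*
- *$g^N$ converges weakly in $L^2$ to a function $g$ that equals $\mathbf 1\{z>0\}$ almost everywhere on $\{z\neq0\}$;*
- *the derivative of $[z^N]_+$ converges weakly to $g\zeta'$.*

*Proof.* The first three claims follow by compactness. The last is immediate if $z=\pm\infty$. Otherwise $[z^N]_+\to[z]_+$ uniformly. The derivative of $[z]_+$ is $\mathbf 1\{z>0\}\zeta'=g\zeta'$, because $\zeta'=0$ almost everywhere on $\{z=0\}$. ∎

**Proof of Proposition 4.1.** The updates are bounded and $\|\theta_t\|\to\infty$, so the limit directions form a connected set. By the Fact and Lemma 3.4, this set is a single KKT direction $\hat\theta/\|\hat\theta\|$. In particular, $\sigma(t)$ is admissible at $\hat\theta$ for large $t$. Define
$$\alpha_t=\eta\sum_ir_i(t),\qquad F=-\log\sum_{i\in S}e^{-q_i},\qquad \pi_i=e^{F-q_i},\qquad \Phi(\theta)=F(\theta)-\frac{\langle\hat\theta,\theta\rangle}{\Lambda}.$$
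All margins tend to infinity, and those outside $S$ exceed those in $S$ by a diverging amount. Hence $\alpha_t=\eta e^{-F(\theta_t)}(1+o(1))\to0$, and
$$\theta_{t+1}-\theta_t=\alpha_t\Big(\sum_{i\in S}\pi_i(\theta_t)\xi_i(\sigma(t))+o(1)\Big).\tag{5}$$
Place $\theta_t$ at time $\tau_t=\sum_{h<t}\alpha_h$ and interpolate linearly. The resulting path is Lipschitz, so $\tau_t\to\infty$. Directional convergence gives $\Phi=o(\|\theta\|)=o(\tau)$ along it.

*Step 1 (limiting flows).* Take any sequence of unit time windows tending to infinity, and apply Lemma B.1 to every preactivation. Along a subsequence, $\pi$ converges uniformly, the preactivations have extended-real limits, and the gates have a weak limit $g$. By (5), the increments of $\theta$ converge to those of a path with velocity $v=\sum_{i\in S}\pi_i\xi_i(g)$.

The derivatives of $q_i$ converge weakly to $\langle\xi_i(g),v\rangle$. Those of $F$ therefore converge weakly to $\|v\|^2$. Since $g$ is admissible at $\hat\theta$, we have $\langle\hat\theta,v\rangle=1$. Thus the increments of $\Phi$ converge to
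$$\int\big(\|v\|^2-1/\Lambda\big)=\int\|v-\hat\theta/\Lambda\|^2 .\tag{6}$$

*Step 2 (there is one critical value).* Suppose that $\|v-\hat\theta/\Lambda\|\le\delta$ at some time of a limiting flow, outside the null set of Lemma B.1. Here $\delta$ is small, and all constants are independent of the flow.

Projecting onto $\mathcal V$ and using (R1) gives $\pi=\lambda/\Lambda+O(\delta)$. For a live neuron, independence of the kink inputs then gives $g_{ji}=s_{ji}+O(\delta)\in(0,1)$ on $K_j$. Its limiting kink preactivations are therefore zero.

For a non-live neuron, we get $\sum_{i\in S}\lambda_iy_ig_{ji}x_i=O(\delta)$. Let $I$ and $K$ be the subsets of $S$ on which its limiting preactivations are positive and zero, respectively. Suppose $I\ne\emptyset$. Then $|K|<d$, since $d$ vanishing preactivations would force $w_j\to0$. For small $\delta$, this contradicts (R3). Hence $I=\emptyset$.

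The last two sums in (3) thus tend to zero at this time. The limiting value of $\Phi$ is
$$\sum_{i\in S}\frac{\lambda_i}{\Lambda}\log\pi_i=\Phi^\star+O(\delta),\qquad \Phi^\star:=\sum_{i\in S}\frac{\lambda_i}\Lambda\log\frac{\lambda_i}\Lambda .$$

*Step 3 (convergence of the multipliers).* Fix $\varepsilon>0$. Choose $\kappa\in(0,1]$ so that $\Phi$ changes by at most $\varepsilon$ in time $\kappa$. There is $c>0$ such that, at all late times,
$$|\Phi(\tau)-\Phi^\star|\ge2\varepsilon\quad\Longrightarrow\quad\Phi(\tau+\kappa)\ge\Phi(\tau)+c .$$
Otherwise, a sequence of violations would give a limiting flow contradicting (6) and Step 2.

If $\Phi\ge\Phi^\star+2\varepsilon$ at a late time, iteration gives linear growth, which contradicts $\Phi=o(\tau)$. The implication also forces $\Phi$ eventually above $\Phi^\star-2\varepsilon$, after which it stays above $\Phi^\star-4\varepsilon$. Hence $\Phi\to\Phi^\star$.

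By (6), every limiting flow now has $v=\hat\theta/\Lambda$ almost everywhere. Step 2 and continuity show that $\pi(\theta_t)\to\lambda/\Lambda$, that the kink preactivations tend to zero, and that the outputs of non-live neurons on $S$ tend to zero.

*Step 4 (the time scale).* Let $E_t=\exp(\langle\hat\theta,\theta_t\rangle/\Lambda)$. Then $\alpha_tE_t\to\eta e^{-\Phi^\star}$, and (5) gives $\log(E_{t+1}/E_t)=\alpha_t(1+o(1))/\Lambda$. Therefore $E_{t+1}-E_t\to\eta e^{-\Phi^\star}/\Lambda$, so $t\alpha_t\to\Lambda$. It follows that $\eta t\,r_i(t)\to\lambda_i$ and $\theta_t/\log t\to\hat\theta$.

For $i\in S$, the sequence $q_i(\theta_t)-\log t$ converges. By Step 3, so does $\langle\theta_t-\hat\theta\log t,\bar\xi_i\rangle$. For large $t$, the component of $\theta_t$ in $\mathcal V$ orthogonal to these $\bar\xi_i$ is moved only by examples outside $S$. Their residuals are $O(t^{-1-c})$ for some $c>0$, so this component converges too. Since the kink preactivations tend to zero, (a) follows.

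*Step 5 (the recursion).* For a live neuron, (a) gives
$$t\big(w_j(t+1)-w_j(t)\big)=\hat w_j+a_j\sum_{l\in K_j}\lambda_ly_l(\sigma_{jl}(t)-s_{jl})x_l+o(1).$$
Put $Z_t=tz(t)$. Since $z(t)\to0$,
$$Z_{t+1}=Z_t+A(s-\sigma_t)+o(1),\qquad Z_t=o(t).$$
This proves (1).

*Step 6 (boundedness).* Let $c_0$ be the minimum of $(s-g)^\top JGJ(s-g)$ over the boundary of $[0,1]^k$. It is positive by (R2). We claim that, for some $N$,
$$t\ge N,\quad\|Z_t\|\ge N^2\quad\Longrightarrow\quad\psi(Z_{t+N})-\psi(Z_t)\ge c_0N/2 .$$
If not, choose a violating time $t_N$ for each $N$, and apply Lemma B.1 to the interpolated paths $\tau\mapsto Z_{t_N+N\tau}/N$. The limiting velocity is $A(s-g)$, so the derivative of $\psi$ converges weakly to $(s-g)^\top JGJ(s-g)$. One coordinate has an infinite limit, so $g$ lies on the boundary of the cube. The normalized increment of $\psi$ thus has a limit of at least $c_0$, a contradiction.

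Consequently $\psi$ grows linearly during any stay outside the ball of radius $N^2$. An infinite stay would contradict $Z_t=o(t)$. The function $\psi$ is bounded at both ends of each later excursion, so these excursions have bounded length. The steps are bounded, and hence $Z_t$ is bounded. ∎

## C PROOFS FOR THE LAW OF THE GATES

**Proof of Theorem 4.2.** Let $R=\sup_t\|u_t\|$.

*Part (a).* Summing (1) over a window gives the bound with any $C>2R$. Summing from the start shows that the frequency is $s$. An eventually periodic gate would have a rational frequency, contrary to (R4).

*Part (b).* Suppose a word occurs infinitely often, and let $v$ be a limit point of $u_t$ along its starting times. Let $p_h$ be the sum of its first $h$ letters. By (1), the points $v_h=v+hs-p_h$ have norm at most $R$. Coordinate $l$ of letter $h$ equals $\mathbf 1\{(Av_h)_l>0\}$, unless $(Av_h)_l=0$. By (R4), such a tie occurs at most once for each $l$.

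There are $O(N)$ pairs $(h,p)$ with $0\le h<N$, $p\in\mathbb Z^k$ and $\|hs-p\|\le2R$. For each $l$, the corresponding numbers $-(A(hs-p))_l$ divide the line into $O(N)$ points and intervals. The pieces containing $(Av)_1,\dots,(Av)_k$, together with at most $k$ tie-breaking bits, determine the word letter by letter. Hence $p(N)=O(N^k)$.

*Part (c), equidistribution.* Reducing (1) modulo $\mathbb Z^k$ gives $\varphi_{t+1}-\varphi_t\to s$. For $p\in\mathbb Z^k\setminus\{0\}$, shifting the summation index yields
$$\big(1-e^{2\pi\mathrm i\langle p,s\rangle}\big)\sum_{t<N}e^{2\pi\mathrm i\langle p,\varphi_t\rangle}=o(N).$$
The first factor is nonzero by (R4), so Weyl's criterion applies.

*Part (c), the invariant set.* Let $B$ be a closed box in the coordinates $Au$ that contains $[-2,2]^k$ and the ball of radius $R+1$. Let $X\subset\mathbb T^k$ be the projection of $\partial B$ and of the sets $B\cap\{(Au)_l=0\}$. It is compact and null. Call a phase *typical* if its two-sided rotation orbit avoids $X$.

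The map $T$ induces partial maps between the finite fibers $B\cap(\varphi+\mathbb Z^k)$ along a rotation orbit. Define the *rank* of a window of consecutive maps as the size of the image of their composition. Let $\nu$ be the least rank of any window at a typical phase. Ranks are locally constant at typical phases, so $\nu$ is attained by a window of fixed length on an open set of phases.

The rotation is minimal, so every orbit visits this open set with bounded gaps. A composition has rank at most that of any factor. Hence there is $N_1$ such that every typical window of length at least $N_1$ has rank exactly $\nu$. Set
$$\Omega=\{T^{N_1}v:\ v,Tv,\dots,T^{N_1}v\in B\}.$$
This is a finite union of boxes in the coordinates $Au$, and its fiber $\Omega_\varphi$ over a typical phase has $\nu$ points. The window of length $N_1+1$ ending at $\varphi+s$ has image $T(\Omega_\varphi)\cap B$. This image has $\nu$ points and is contained in $\Omega_{\varphi+s}$. Thus $T$ maps $\Omega_\varphi$ bijectively onto $\Omega_{\varphi+s}$.

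*Part (c), shadowing.* Fix $N$ and $\delta>0$. Suppose that $t$ is large and that $\varphi_t+hs$ is at distance at least $\delta$ from $X$ for $-N_1\le h\le N$. Set $v_0=u_t$, and define $v_h$ in both time directions by $v_{h+1}=v_h+s-\sigma_{t+h}$. By (1), $v_h=u_{t+h}+o(1)$. Hence $v_h\in B$ and $\mathbf 1\{Av_h>0\}=\sigma_{t+h}$.

Thus $(v_h)$ is an exact orbit of $T$, so $u_t\in\Omega$ and $u_t$ has the stated itinerary. By equidistribution, the upper density of the excluded times tends to zero with $\delta$. In particular, $\Omega$ has positive volume and $\nu\ge1$. ∎

**Proof of Theorem 4.3.** By (2), there is $\varepsilon<1/3$ such that $|(Au)_l/G_{ll}-J_lu_l|\le\varepsilon\|u\|_\infty$ for all $u$ and $l$. Let $R=\limsup_t\|u_t\|_\infty$.

*Part (a).* At late times, a coordinate whose absolute value exceeds $\varepsilon R$ by a fixed amount has gate $\mathbf 1\{J_lu_l>0\}$. For a repelling kink, such a coordinate would move away from zero forever. Its limit points therefore lie in $[-\varepsilon R,\varepsilon R]$.

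For an attracting kink, the coordinate moves back toward this interval at a speed bounded below. Its limit points therefore lie in
$$[\,s_l-1-\varepsilon R,\ s_l+\varepsilon R\,].\tag{7}$$
It follows that $R\le1+\varepsilon R$, so $\varepsilon R<1/2$. A repelling coordinate would then miss an arc of the circle, contradicting equidistribution.

If all kinks of all live neurons are attracting, then each $\psi_j\le0$. For feasible $\theta$ near $\hat\theta$ with the non-live neurons at zero, (3) gives $\langle\hat\theta,\theta\rangle\ge\Lambda$. Hence $\|\theta\|^2\ge\|\hat\theta\|^2+\|\theta-\hat\theta\|^2$.

*Part (b).* Every bounded two-sided orbit of $T$ satisfies (7), with $R$ its supremum norm. Indeed, a coordinate outside (7) would grow without bound backward in time. Such orbits therefore lie in a fixed box, contained in $B$, whose sides are shorter than 2. Up to null sets, $\Omega$ is the union of these orbits, so it depends only on $(A,s)$.

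An open set of phases has only one lift to this box, so $\nu=1$. By Theorem 4.2(c), $u_t$ is equidistributed in $\Omega$, and the formula for word frequencies follows.

*Part (c).* Measure distances in the norm $\|Au\|_\infty$, and fix $l$. Suppose that $|(Au)_l|\ge\delta>0$ almost everywhere on $\Omega$. Translation by $\frac\delta2A^{-1}e_l$ would then preserve itineraries and two-sided boundedness. It would map $\Omega$ into itself up to a null set, which is impossible for a bounded set of positive volume. Hence $\Omega$ contains an open box $Q_l$ with a facet in $\{(Au)_l=0\}$. Let $c_l$ be the center of that facet.

Take an open ball $U\subset\Omega$ with center $v_0$ and sufficiently small radius $\delta$. For large $N$, at least $cN$ times $h<N$ admit $p\in\mathbb Z^k$ with $v_0+hs-p$ within $\delta/2$ of $c_l$, where $c>0$ is fixed. Each such time defines a hyperplane
$$\{v:(A(v+hs-p))_l=0\}$$
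that cuts $U$. These hyperplanes are distinct by (R4).

Let $v\in U$ have typical phase and lie on the side corresponding to $Q_l$. Then $v+hs-p\in\Omega$, so $T^hv=v+hs-p$ because $\nu=1$. A point $v'$ on the other side cannot have the same itinerary. If it did, then $T^hv'=v'+hs-p$, whose gate $l$ is different.

The $k$ families of hyperplanes divide $U$ into at least $(cN)^k$ cells. These carry distinct words of positive volume, which recur by (b). Together with Theorem 4.2(b), this proves (c). ∎

## D PROOFS FOR STABILITY AND IMPLICIT BIAS

### D.1 Basins and Realization

**Proof of Proposition 5.2.** Let $\Gamma$ be the Gram matrix of $(\bar\xi_i)_{i\in S}$. Since $\hat\theta=\sum_i\lambda_i\bar\xi_i$, we have $\Gamma\lambda=\mathbf 1$. GD is autonomous, so we may label the initial time by a large $t_0$. We describe $\theta_t$ by three sets of coordinates:

- $\omega_i=\langle\theta_t,\bar\xi_i\rangle-\log(\eta t/\lambda_i)$ for $i\in S$;
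- $Z=tz(t)$ for each neuron;
- the component $\theta^\perp$ in $\mathcal V$ orthogonal to the $\bar\xi_i$, $i\in S$.

Suppose that $\|\omega\|\le\varepsilon$, $\|Z\|\le R$ and $\|\theta^\perp\|\le1$, where $R$ is a common trapping radius. Then $\theta_t=\hat\theta\log t+O(1)$, uniformly in $t_0$. For large $t_0$, the gates outside the kinks are therefore those of $\hat\theta$. Moreover, $\eta t\,r_i=\lambda_ie^{-\omega_i}+O(1/t)$ on $S$, and $r_i=O(t^{-1-c})$ outside $S$, for some $c\in(0,1]$.

With $V(\omega)=\sum_i\lambda_i(e^{-\omega_i}+\omega_i-1)$, one step gives
$$\Delta Z=A(s-\sigma_t)+O(\varepsilon+t^{-c}),\qquad \Delta\omega=-\tfrac1t\Gamma\nabla V(\omega)+O(t^{-1-c}),\qquad \Delta\theta^\perp=O(t^{-1-c}).$$
In particular, $\Delta V\le O(t^{-1-c})$.

Choose $\varepsilon$ small relative to the trapping tolerance, and then choose $t_0$ large. Start near $\omega=0$, $Z=Z^\circ$, $\theta^\perp=0$. Trapping preserves the bound on $Z$, while $V$ and $\|\theta^\perp\|$ increase by only $O(t_0^{-c})$ in total. All three bounds thus persist by induction.

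For the last claim, let $J=I$. Under errors of size $\delta$, one step changes $Z^\top G^{-1}Z$ by $2\langle Z,s-\sigma\rangle+O(\delta\|Z\|+1)$. For small $\delta$, this is at most $-c'\|Z\|+O(1)$ with $c'>0$. Hence the modulator is trapping. ∎

**Proof of Proposition 5.3.** Work in $\mathbb R^k\oplus\mathbb R^3$. Choose $\tilde x_1,\dots,\tilde x_k\in\mathbb R^k$ with Gram matrix $G$ and labels $y_l=-J_l$. Let $b\in\mathbb R^k$ satisfy $\langle b,\tilde x_l\rangle=y_l$. Choose independent $v_1,v_2,v_3\in\mathbb R^3$ with negative pairwise inner products. For small $\beta>0$, set
$$\hat w_1=v_1,\qquad\hat w_2=v_2-\beta b,\qquad\hat w_3=v_3+\beta b,$$
with gates $s_{1l}=s_l$, $s_{2l}=\mathbf 1\{y_l=-1\}$ and $s_{3l}=\mathbf 1\{y_l=1\}$. Add three examples
$$\tilde x_{k+j}=\hat w_j-a_j\sum_{l\le k}y_ls_{jl}\tilde x_l,\qquad y_{k+j}=a_j .$$
Since $\langle\hat w_{j'},\tilde x_{k+j}\rangle=\langle v_{j'},v_j\rangle+O(\beta)$, example $k+j$ activates only neuron $j$ and is not a kink. Thus $\hat w_j=a_j\sum_iy_is_{ji}\tilde x_i$ with admissible gates, and every $\tilde x_i$ has positive margin.

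Let $\lambda_i$ be that margin and put $x_i=\tilde x_i/\lambda_i$. Then $\hat\theta$ is a KKT point with the required modulator. Taking the $v_j$ small, and $\beta$ smaller, makes $\Lambda$ small.

The inputs are independent and each has an active neuron, so the margin and kink equations are independent. This gives (R1). It also shows that their minimum-norm solution and its multipliers depend continuously on the inputs. All remaining requirements are strict inequalities, so they persist. ∎

**Proof of Theorem 5.4.** Apply Proposition 5.3 with $k=1$, $G=J=1$, $s=1/2$ and $\Lambda<\min\{\varepsilon,1\}/4$. Take any regular dataset in a small neighborhood. Proposition 5.2 gives an open set of separating trajectories with limit $\hat\theta$.

Along these trajectories, $\Delta q_i=O(1/t)$ and $\eta t\,r_i\to\lambda_i$. Taylor's theorem and (3) give
$$\eta t^2\big(\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\big)=-\Lambda-\psi(ATu_t)+\psi(Au_t)+o(1).$$
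By Theorem 4.3, $u_t$ is equidistributed in $(s-1,s]$. At $G=1$ and $s=1/2$, the right side without its error term is $\frac14-\Lambda-|u_t|$. It is positive on an interval of length $\frac12-2\Lambda$. For nearby parameters, it is positive on a set of length at least $\frac12-\varepsilon$. ∎

### D.2 Stabilizing a Repelling Kink

**Lemma D.1.** *There is a trapping pair $(GJ,s)$ with $G$ positive definite, $s\in(0,1)^k$, and exactly one entry of $J$ equal to $-1$.*

*Proof.* We first construct a block triangular trapping matrix $M$, and then approximate it by matrices of the required form. In Steps 1–5, all implied constants are absolute. We choose a small $\rho>0$, set $\delta=\rho^3$, and then choose $P$, $s$, $H$ and $\varepsilon$ in this order.

*Step 1 (the circuit).* The coordinates consist of a clock $\mathrm c$, five groups of $P$ units, and a unit $*$. Write $U_0=u_{\mathrm c}$, and let $U_g$ be the mean of $u$ over group $g$. Put
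$$W=11U_5-u_*,\qquad D_g=(-10)^{g+1}U_{g+1}-(-10)^gU_g,\qquad(\Theta_0,\Theta_1,\Theta_2,\Theta_3)=\big(0,\,2,\,-\tfrac1{20},\,\tfrac12\big).$$
Define $Z=Mu$ by
$$\begin{aligned}
Z_{\mathrm c}&=u_{\mathrm c},\\
Z_i&=u_i+U_{g-1}/10&&\text{for $i$ in group }g\le4,\\
Z_i&=u_i+(U_5-u_*)/10&&\text{for $i$ in group }5,\\
Z_*&=W-\varepsilon u_*+\textstyle\sum_{g=0}^3(2-\Theta_g)D_g .
\end{aligned}$$
Step 6 shows that $M$ is invertible. Let $s_{\mathrm c}=\rho$ and $s_*=3\rho/2$. Choose the other $5P$ entries of $s$ within $\delta$ of $1/2$, so that they and 1 are rationally independent. Define the slow variable
$$Y=2-\varepsilon u_*-\rho\sum_{g=0}^3(2-\Theta_g).$$
Consider sequences
$$u_{t+1}=u_t+s-\sigma_t+e_t,\qquad\sigma_t=\mathbf 1\{Mu_t>0\},\qquad\|e_t\|_\infty\le\delta/H,$$
that start near the point where $Y=0$ and all coordinates of $Z$ except $Z_*$ vanish. We show that they are uniformly bounded.

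The clock stays bounded. Its gate opens, or *ticks*, at intervals between $1/(2\rho)$ and $2/\rho$. It ticks $\rho H+O(1)$ times in $H$ steps.

*Step 2 (most steps are good).* Call a step *good* if, in each group, the phases $u_i\bmod1$ have discrepancy at most $3\delta$ over arcs. For large $P$, the Glivenko–Cantelli theorem shows that the open subset of $\mathbb T^{5P}$ where all five discrepancies are below $\delta$ has measure above $1-\delta$.

By unique ergodicity, there is $H\ge1/\delta$ such that every rotation orbit of length $H$ spends at most $2\delta H$ steps outside this set. Over $H$ steps, the errors move each phase by at most $\delta$. Hence every window of $H$ steps contains at most $2\delta H$ bad steps.

*Step 3 (groups act linearly).* Within a group, $Z_i-u_i$ is common to all units and changes by at most $1/4$ per step. If $Z_i\in(-1,1]$, then $Z_i-\sigma_i\in(-1,0]$, and the next value of $Z_i$ lies in $(-1,1]$ again. So this bound always holds.

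The number $Z_i-\sigma_i$ is the representative in $(-1,0]$ of $u_i$ plus a common shift. At a good step, its group mean is therefore $-\frac12+O(\delta)$. Thus $U_g$ changes by minus the group mean of $Z$, up to $O(\delta)$. The mean of $Z$ in group 5 is $W/10$, so $|W|\le10$ always. At good steps, we obtain
$$U_g(t+1)=-\tfrac1{10}U_{g-1}(t)+O(\delta)\quad(1\le g\le4),\qquad W_{t+1}=-\tfrac1{10}W_t+\sigma_*(t)+O(\rho).\tag{8}$$
After four good steps, the first relation gives
$$D_g(t)=u_{\mathrm c}(t-g-1)-u_{\mathrm c}(t-g)+O(\delta)=\sigma_{\mathrm c}(t-g-1)-\rho+O(\delta).$$
Consequently,
$$Z_*(t)=W_t+Y_t-\Theta(t)+O(\delta).\tag{9}$$
Here $\Theta(t)=\Theta_g$ if the clock ticked at time $t-g-1$ with $0\le g\le3$, and $\Theta(t)=2$ otherwise.

*Step 4 (the reversed response).* Consider two consecutive clock periods consisting of good steps, during which $|Y|\le0.03$. By (8), $|W|<1.5$ after two steps. By (9), after four steps gate $*$ is closed whenever $\Theta(t)=2$. Hence $W=O(\rho)$ by the end of the first period.

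For the four steps after the next tick, (8) and (9) give the following values. All errors are $O(\rho)$, and every sign comparison has slack at least $0.02$.

| Range of $Y$ | Values of $W$ | Gates $\sigma_*$ | Openings |
|---|---|---|---|
| $[0.02,\ 0.03]$ | $0,\ 1,\ -0.1,\ 0.01$ | $1,0,0,0$ | 1 |
| $[-0.03,\ -0.02]$ | $0,\ 0,\ 0,\ 1$ | $0,0,1,1$ | 2 |

The gate then stays closed for the rest of the period.

*Step 5 (trapping).* In a window of $H$ steps, the periods that fail the goodness requirement of Step 4, or meet an end of the window, contain $O((\delta H+1)/\rho)=O(\rho^2H)$ steps. Also,
$$Y_{t+1}-Y_t=\varepsilon\big(\sigma_*(t)-\tfrac32\rho+O(\delta)\big).$$
If $Y$ stays in the upper range during the window, it therefore changes by $\varepsilon\rho H(-\frac12+O(\rho))<0$. If it stays in the lower range, it changes by $\varepsilon\rho H(\frac12+O(\rho))>0$.

Take $\varepsilon=1/(2000H)$, so that $Y$ moves by at most $0.001$ in any window. By induction, $|Y|\le0.022$ at all multiples of $H$. Hence $u_*$ is bounded. Since $u_{\mathrm c}$ and the group coordinates of $Z$ are bounded, so is $u$. Thus $(M,s)$ is trapping.

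*Step 6 (symmetrization).* Let $J_*=-1$, and let all other entries of $J$ be $1$. Obtain $L$ from $MJ$ by multiplying row $*$ by $P/110$. Give the clock level 0, group $g$ level $g$, and unit $*$ level 5. Then $L$ is block lower triangular. Its diagonal blocks are identities, except for the last, which is
$$\begin{pmatrix}I+\frac1{10P}\mathbf 1\mathbf 1^\top&\frac1{10}\mathbf 1\\[2pt] \frac1{10}\mathbf 1^\top&\frac{P(1+\varepsilon)}{110}\end{pmatrix}.$$
This block is symmetric and has Schur complement $P\varepsilon/110>0$, so it is positive definite.

Let $\Sigma=\operatorname{diag}(\mu^{\text{level}})$ for $\mu>0$. Let $G$ be the symmetric matrix that agrees with $\Sigma L$ on and below the block diagonal. As $\mu\to0$, the matrix $\Sigma^{-1/2}G\Sigma^{-1/2}$ tends to the block diagonal of $L$, so $G$ is positive definite for small $\mu$. Moreover, $\Sigma^{-1}GJ\to LJ$, which is a positive row scaling of $M$. Trapping is open and invariant under such scalings, so $(GJ,s)$ is trapping for small $\mu$. ∎

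**Proof of Theorem 5.5.** Realize the pair of Lemma D.1 by Proposition 5.3. For all nearby datasets, (a) holds and the modulator remains trapping. Proposition 5.2 gives (c).

For (b), choose a direction that raises $z_*$ at unit speed and keeps the other kink preactivations at zero. By (R1), we can add a vector of $\mathcal V$ to obtain a direction $v$ with $q_i(\hat\theta+\epsilon v)=1$ for all $i$ and all small $\epsilon>0$. Since $J_*=-1$, identity (3) gives
$$\langle\hat\theta,v\rangle=-(1-s_*)<0 .$$
The norm decreases to first order while every margin stays equal to one. Hence the normalized margin has a positive directional derivative along $v$. ∎
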